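# A short Lyapunov proof of the exponential stability of a damped Timoshenko beam

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof that a clamped Timoshenko beam, with viscous damping in both equations and a free or damped tip, is exponentially stable with closed-form constants. The coefficients need only be measurable and bounded above and below by positive numbers. The proof places the damping between multiples of the inertia and of the stiffness, and then completes one square. The resulting bound on the semigroup norm has a higher rate and a smaller overshoot than the one stated by Mattioni, Wu and Le Gorrec, for every admissible choice of their six parameters, once two misprints are corrected. Under their hypotheses, the state-dependent form of their estimate is also recovered, by inserting their multiplier in the same power balance.

## I. Introduction

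The Timoshenko model describes the vibrations of flexible structures in which shear and rotary inertia matter. For control design one needs both constants in the bound $\|T(t)\|\le Me^{-\omega t}$ on its semigroup. Exponential stability was proved in [2] for boundary damping, and in [3], [4] for distributed damping by frequency-domain methods. Mattioni, Wu and Le Gorrec [1, Theorem 3.5] obtained computable constants for a beam with space-varying coefficients, viscous damping and tip dampers, in the port-Hamiltonian (PH) framework. Their Lyapunov function has two nonlocal cross terms. Its analysis differentiates the stiffness coefficients and tunes six parameters against seven positivity conditions.

There is also an abstract theory of damped second-order equations. Adding the product of displacement and momentum to the energy is a classical device, see Haraux and Zuazua [5]. The argument closest to ours is that of Egger, Kurz and Löscher [6], who use this functional to obtain explicit constants. They bound the damping from above by the inertia, which a tip damper does not allow, and they impose separate smallness conditions for norm equivalence and for decay. Decay bounds in terms of the inertia, damping and stiffness forms are due to Bátkai and Engel [7] and, through a spectral shift with bounded damping, to Veselić [8]. Other operator-theoretic approaches are found in [9], [10].

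In this note we use the classical functional, for which no novelty is claimed. The simplification lies in the estimates. We keep all the damping, tip included, in one quadratic form $d$, and compare it with the inertia $m$ and the stiffness $a$:

$$3\varepsilon\, m\le d\le \varepsilon^{-1}a. \tag{1}$$

This holds with an explicit $\varepsilon$ when the coefficients have positive upper and lower bounds and the tip gains are nonnegative. Condition (1) alone gives both norm equivalence and decay. No coefficient is differentiated, no boundary term has to be absorbed separately, and nothing is tuned. We also show that the corrected positivity conditions of [1] imply (1), so the shorter proof loses nothing against the semigroup bound stated there.

Section II collects the tools. Section III contains the stability proof, the derivation of the estimate of [1], and an example. Section IV concludes.

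## II. Preliminaries

### A. Useful inequalities

We write $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ for the inner product and norm of $L_2(0,L)$. A prime denotes $\partial/\partial\xi$, and $\overline f$, $\underline f$ are the essential supremum and infimum of $f$. We set

$$\ell=\frac{2L}{\pi},\qquad \mathcal If(\xi)=\int_0^\xi f(s)\,ds .$$

The next lemma and its proof are classical [11].

**Lemma 2.1.** *If $f\in H^1(0,L)$ and $f(0)=0$, then $\|f\|_2\le\ell\|f'\|_2$ and $f(L)^2\le L\|f'\|_2^2$.*

*Proof.* The Cauchy–Schwarz inequality gives $f(\xi)^2\le\xi\int_0^\xi f'^2$, which contains the second claim. For $q=\ell^{-1}\cot(\xi/\ell)$,

$$f'^2-\ell^{-2}f^2=(f'-qf)^2+(qf^2)'.$$

Since $qf^2$ tends to zero at both ends, integration gives the first claim. ∎

### B. Semigroups and Lyapunov functions

We use the Lumer–Phillips theorem [12, Section 1.4]: if an operator $\mathcal J$ on a Hilbert space is dissipative and $\lambda-\mathcal J$ is onto for some $\lambda>0$, then $\mathcal J$ is densely defined and generates a contraction $C_0$-semigroup $T(t)$. The range condition holds for small $\lambda$ if $\mathcal J$ is bijective with bounded inverse. For $z_0\in D(\mathcal J)$, the solution $z(t)=T(t)z_0$ is *classical*: it is $C^1$ and remains in $D(\mathcal J)$.

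Let $k,k',b>0$. Suppose that a continuous quadratic form $W$ satisfies $k\|z\|^2\le W(z)\le k'\|z\|^2$, and that $\dot W\le-b\|z\|^2$ along classical solutions. Then $e^{bt/k'}W(z(t))$ is nonincreasing, so

$$\|z(t)\|^2\le \frac{W(z_0)}{k}\,e^{-bt/k'}. \tag{2}$$

By density, (2) holds for every initial state.

## III. Main result

### A. Port-Hamiltonian formulation and power balance

The deflection $w$ and the rotation $\phi$ satisfy, on $[0,L]$,

$$
\begin{aligned}
&\rho\,\ddot w=Q'-\gamma\dot w, && Q=K(w'-\phi),\\
&I_\rho\ddot\phi=N'+Q-\delta\dot\phi, && N=EI\,\phi',\\
&w(0)=\phi(0)=0, && Q(L)=-\gamma_L\dot w(L),\quad N(L)=-\delta_L\dot\phi(L).
\end{aligned}\tag{3}
$$

**Standing assumption.** The functions $\rho,I_\rho,K,EI,\gamma,\delta$ are positive and belong to $L_\infty(0,L)$ together with their reciprocals, and $\gamma_L,\delta_L\ge0$.

The setting of [1] is the special case of absolutely continuous coefficients with $\gamma_L=\gamma(L)$ and $\delta_L=\delta(L)$. See Remark 2 for the sign at the tip.

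As in [1], [13], the state is $z=(\rho\dot w,\ I_\rho\dot\phi,\ w'-\phi,\ \phi')\in Z=L_2([0,L],\mathbb R^4)$. Conversely, any $z\in Z$ determines

$$v=\Big(\frac{z_1}{\rho},\frac{z_2}{I_\rho}\Big),\quad Q=Kz_3,\quad N=EIz_4,\quad \phi=\mathcal Iz_4,\quad w=\mathcal I(z_3+\phi).$$

The map $z\mapsto u=(w,\phi)$ is bounded from $Z$ to $U=\{f\in H^1([0,L],\mathbb R^2): f(0)=0\}$. System (3) becomes $\dot z=\mathcal Jz$, where

$$\mathcal Jz=(Q'-\gamma v_1,\ \ N'+Q-\delta v_2,\ \ v_1'-v_2,\ \ v_2'),$$

$$D(\mathcal J)=\{z: v\in U,\ \ Q,N\in H^1,\ \ Q(L)=-\gamma_Lv_1(L),\ \ N(L)=-\delta_Lv_2(L)\}.$$

The inertia, stiffness and damping forms are

$$
\begin{aligned}
m(f)&=\int_0^L(\rho f_1^2+I_\rho f_2^2)\,d\xi,\\
a(f)&=\int_0^L\big(K(f_1'-f_2)^2+EI f_2'^2\big)\,d\xi,\\
d(f)&=\int_0^L(\gamma f_1^2+\delta f_2^2)\,d\xi+\gamma_Lf_1(L)^2+\delta_Lf_2(L)^2 .
\end{aligned}
$$

With two arguments, these letters denote the associated symmetric bilinear forms. The space $Z$ carries the energy norm $\|z\|^2=m(v)+a(u)$.

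**Proposition 3.1.** *The operator $\mathcal J$ generates a contraction $C_0$-semigroup $T(t)$ on $Z$. Along classical solutions, $\dot u=v$ and, for every $\psi\in C^1([0,\infty),U)$,*

$$\frac{d}{dt}\Big[\tfrac12\|z\|^2+m(v,\psi)\Big]=m(v,\dot\psi)-a(u,\psi)-d(v,v+\psi). \tag{4}$$

*Proof.* For $z\in D(\mathcal J)$ and $f\in U$, integration by parts gives

$$\langle(\mathcal Jz)_1,f_1\rangle_2+\langle(\mathcal Jz)_2,f_2\rangle_2=-a(u,f)-d(v,f). \tag{5}$$

The last two components of $\mathcal Jz$ contribute $a(u,v)$ to $\langle\mathcal Jz,z\rangle$. Taking $f=v$ therefore gives $\langle\mathcal Jz,z\rangle=-d(v)\le0$.

The equation $\mathcal Jz=y$ is solved uniquely by four integrations: $v_2$ and then $v_1$ from $\xi=0$, followed by $Q$ and then $N$ from $\xi=L$. Thus $\mathcal J^{-1}$ is bounded, and the Lumer–Phillips theorem applies.

Along a classical solution, $\dot\phi=\mathcal Iv_2'=v_2$ and $\dot w=\mathcal Iv_1'=v_1$, and the left side of (5) equals $m(\dot v,f)$. The product rule now gives (4). ∎

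To make (1) explicit, define for $g,h>0$

$$\Lambda(g,h)=\max_{(x,y)\ne(0,0)}\frac{g(x+\ell y)^2+hy^2}{\underline K\,x^2+\underline{EI}\,y^2}.$$

This is the larger eigenvalue of a $2\times2$ matrix:

$$\Lambda(g,h)=\frac12\Big(S+\sqrt{S^2-4gh/(\underline K\;\underline{EI})}\Big),\qquad S=\frac{g}{\underline K}+\frac{\ell^2g+h}{\underline{EI}} .$$

Put $g_0=\ell^2\overline\gamma+L\gamma_L$, $h_0=\ell^2\overline\delta+L\delta_L$ and

$$\varepsilon_*=\min\Big\{\operatorname*{ess\,inf}\frac{\gamma}{3\rho},\ \ \operatorname*{ess\,inf}\frac{\delta}{3I_\rho},\ \ \frac1{\Lambda(g_0,h_0)}\Big\}>0 .$$

**Lemma 3.2.** *Condition (1) holds on $U$ for $0<\varepsilon\le\varepsilon_*$.*

*Proof.* The left inequality follows by comparing integrands. For $f\in U$, let $x=\|f_1'-f_2\|_2$ and $y=\|f_2'\|_2$. Lemma 2.1 gives $\|f_1'\|_2\le x+\ell y$, so

$$g\|f_1'\|_2^2+h\|f_2'\|_2^2\le\Lambda(g,h)\,a(f). \tag{6}$$

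The same lemma gives $d(f)\le g_0\|f_1'\|_2^2+h_0\|f_2'\|_2^2$, and the right inequality follows. ∎

### B. Stability analysis

**Theorem 3.3.** *Under the standing assumption, for all $t\ge0$,*

$$\|T(t)\|\le2e^{-0.3\,\varepsilon_*t}. \tag{7}$$

*More precisely, let $0<\varepsilon\le\varepsilon_*$, and let $\sigma\in(0,1)$ satisfy $\varepsilon^2m\le\sigma^2a$ on $U$. The value $\sigma=1/\sqrt3$ is always allowed. Then*

$$\|T(t)\|^2\le\frac{1+\sigma}{1-\sigma}\,e^{-\varepsilon t/(1+\sigma)}. \tag{8}$$

*Proof.* Condition (1) gives $\varepsilon^2m\le a/3$, so $\sigma=1/\sqrt3$ is allowed. Let

$$W=\|z\|^2+2\varepsilon\,m(u,v).$$

By the Cauchy–Schwarz inequality,

$$\big|W-\|z\|^2\big|\le2\sigma\sqrt{a(u)m(v)}\le\sigma\|z\|^2.$$

Take $\psi=\varepsilon u$ in (4) and complete the square in $d$:

$$\dot W+\varepsilon\|z\|^2=-d(v+\varepsilon u)-\big[d(v)-3\varepsilon m(v)\big]-\varepsilon\big[a(u)-\varepsilon d(u)\big].$$

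Both brackets are nonnegative by (1). Hence $\dot W\le-\varepsilon\|z\|^2$, and (2) gives (8). The choice $\varepsilon=\varepsilon_*$, $\sigma=1/\sqrt3$ gives (7). ∎

This completes the proof of exponential stability with explicit constants. The next subsection translates it into the constants of [1].

### C. Recovering the estimate of [1]

Assume now that the coefficients are absolutely continuous, with $\gamma_L=\gamma(L)$ and $\delta_L=\delta(L)$. The estimate of [1] depends on positive parameters $n_0,n_1,n_2,\alpha_1,\alpha_2,\alpha_3$. Write

$$r_i=\ell^2/\alpha_i,\qquad A=n_1(1-r_1)-n_2\alpha_2,\qquad B=n_2(1-r_2-r_3).$$

With the correction explained in Remark 2, its coefficients are

$$
\begin{aligned}
c_1&=\frac{n_0\gamma}{\rho}-n_1\Big(\frac{\alpha_1\gamma^2+\ell^2K'^2}{2\rho}+K+\rho\Big),\\
c_2&=\frac{n_0\delta}{I_\rho}-\frac{n_1\ell^2K^2}{2I_\rho}-n_2\Big(\frac{\alpha_3\delta^2+\ell^2(EI)'^2}{2I_\rho}+EI+\frac{I_\rho}2\Big),\\
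c_3&=\tfrac12AK,\qquad c_4=\tfrac12B\,EI,\\
c_5&=n_0\gamma_L-\tfrac12Ln_1\gamma_L^2,\qquad c_6=n_0\delta_L-\tfrac12Ln_2\delta_L^2 .
\end{aligned}
$$

Its constants and its functional are

$$\beta=\min_{1\le i\le4}\underline{c_i},\qquad \theta=\max\{n_1\overline\rho,\ n_2\overline{I_\rho},\ n_1\ell^2\overline K,\ n_2\ell^2\overline{EI}\},$$

$$\kappa_1=\frac{n_0-\theta}{2},\qquad\eta=n_0+\theta,\qquad\kappa_2=\frac\beta\eta,$$

$$V(z)=\frac{n_0}2\|z\|^2+n_1\langle z_1,\mathcal IQ\rangle_2+n_2\langle z_2,\mathcal IN\rangle_2 .$$

Call the parameters *admissible* if $\kappa_1,\beta,c_5,c_6>0$, as required in [1]. For such parameters, [1, Theorem 3.5] bounds the semigroup by

$$\|T(t)z_0\|\le\sqrt{\frac{V(z_0)}{\kappa_1}}\;e^{-\kappa_2t/2}. \tag{9}$$

Scaling $n_0,n_1,n_2$ by a common factor changes neither admissibility nor (9), so we take $n_0=1$. For a state with zero velocity, $V(z_0)/\kappa_1=\|z_0\|^2/(1-\theta)$. The bound on $\|T(t)\|^2$ supplied by (9) is therefore at best $e^{-\kappa_2t}/(1-\theta)$. Theorem 3.3 improves both constants.

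**Corollary 3.4.** *For all admissible parameters with $n_0=1$, we have $\beta\le\varepsilon_*$ and*

$$\|T(t)\|^2\le\frac{2+\theta}{2-\theta}\,e^{-\beta t/(1+\theta/2)}<\frac{e^{-\kappa_2t}}{1-\theta}. \tag{10}$$

*Proof.* We check that $\varepsilon=\beta$ and $\sigma=\theta/2$ are allowed in (8). From $c_3,c_4\ge\beta$,

$$n_1\underline K\ge A\underline K\ge2\beta,\qquad n_2\underline{EI}\ge B\,\underline{EI}\ge2\beta .$$

Then $c_1,c_2\ge\beta$ give $\gamma/\rho\ge3\beta$ and $\delta/I_\rho\ge3\beta$.

Positivity of $c_1,c_2,c_5,c_6$ shows that $n_1\alpha_1\overline\gamma$, $n_2\alpha_3\overline\delta$, $Ln_1\gamma_L$ and $Ln_2\delta_L$ are at most $2$. Thus

$$g_0\le g_1:=\frac{2(1+r_1)}{n_1},\qquad h_0\le h_1:=\frac{2(1+r_3)}{n_2}.$$

Since $A+n_2\alpha_2=n_1(1-r_1)$, the Cauchy–Schwarz inequality gives

$$(x+\ell y)^2\le n_1(1-r_1)\Big(\frac{x^2}A+\frac{r_2y^2}{n_2}\Big).$$

Using $(1+r)(1-r)\le1$ twice, we obtain

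$$g_1(x+\ell y)^2+h_1y^2\le\frac{2x^2}{A}+\frac{2(1+r_2+r_3)y^2}{n_2}\le\frac{2x^2}A+\frac{2y^2}B\le\frac{\underline Kx^2+\underline{EI}y^2}{\beta}.$$

Hence $\Lambda(g_0,h_0)\le\Lambda(g_1,h_1)\le1/\beta$, which proves $\beta\le\varepsilon_*$.

Next, $\overline\rho\le\theta g_1/2$ and $\overline{I_\rho}\le\theta h_1/2$, so Lemma 2.1 and (6) give $m\le\theta\ell^2a/(2\beta)$. As $2\beta\ell^2\le n_1\ell^2\underline K\le\theta$, we get $\beta^2m\le\theta^2a/4$. This proves the first inequality in (10). The second follows from $(2+\theta)(1-\theta)<2-\theta$ and $\kappa_2=\beta/(1+\theta)$. ∎

Corollary 3.4 contains the semigroup bound of [1]. It also gives (9) itself whenever the cross terms of $V(z_0)$ have a nonnegative sum. To obtain the particular prefactor $V(z_0)$ for the remaining states, we insert the multiplier of [1] in (4). The multiplier and the weights below are those of [1], and only the computation is shortened. Neither Theorem 3.3 nor Corollary 3.4 depends on this step.

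**Proposition 3.5.** *For all admissible parameters, (9) holds for every $z_0\in Z$ and $t\ge0$.*

*Proof.* Let $\psi=(n_1\mathcal IQ,\ n_2\mathcal IN)$, so that $V=\frac12\|z\|^2+m(v,\psi)$. Lemma 2.1 gives $m(\psi)\le\theta^2a(u)$, hence $\kappa_1\|z\|^2\le V\le\frac\eta2\|z\|^2$.

The condition $\beta>0$ forces $K'$ and $(EI)'$ to be bounded. We have $\mathcal I(Kv_1')=Kv_1-\mathcal I(K'v_1)$, and similarly for $EIv_2'$. So (4) reads $\dot V=-d(v)+n_1R_1+n_2R_2$, where

$$
\begin{aligned}
R_1={}&\langle z_1,Kv_1\rangle_2-\|Q\|_2^2-\gamma_Lv_1(L)\,\mathcal IQ(L)\\
&-\langle\gamma v_1,\mathcal IQ\rangle_2-\langle z_1,\mathcal I(K'v_1)\rangle_2-\langle z_1,\mathcal I(Kv_2)\rangle_2,\\
R_2={}&\langle z_2,EIv_2\rangle_2-\|N\|_2^2-\delta_Lv_2(L)\,\mathcal IN(L)\\
&+\langle Q,\mathcal IN\rangle_2-\langle\delta v_2,\mathcal IN\rangle_2-\langle z_2,\mathcal I((EI)'v_2)\rangle_2 .
\end{aligned}
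$$

By Lemma 2.1, for $b\in\mathbb R$ and $\alpha>0$,

$$|b\,\mathcal Ig(L)|\le\frac L2b^2+\frac12\|g\|_2^2,\qquad|\langle f,\mathcal Ig\rangle_2|\le\frac\alpha2\|f\|_2^2+\frac{\ell^2}{2\alpha}\|g\|_2^2 .$$

Apply the first bound to the two tip terms. Apply the second to the six inner products containing $\mathcal I$, with $\alpha=\alpha_1,1,1,\alpha_2,\alpha_3,1$ in the order written. The result is

$$\dot V\le-\int_0^L\big(c_1\rho v_1^2+c_2I_\rho v_2^2+c_3Kz_3^2+c_4EIz_4^2\big)d\xi-c_5v_1(L)^2-c_6v_2(L)^2 .$$

Thus $\dot V\le-\beta\|z\|^2$, and (2) gives (9), with a factor two to spare in the exponent. ∎

**Remark 1.** If $K$ or $EI$ has an unbounded derivative, no parameters are admissible. Theorem 3.3 still applies, as it does to discontinuous coefficients. The reflection $\xi\mapsto L-\xi$, $\phi\mapsto-\phi$ covers a beam clamped at $\xi=L$.

**Remark 2.** Two misprints in the arXiv version of [1] have been corrected above.

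First, the tip conditions are printed there with the sign that supplies energy. The energy balance [1, (20)], on which the theorem rests, requires the sign in (3).

Second, the leading terms of $c_1,c_2$ in [1, (39)] are printed as $n_0\gamma/\rho^2$ and $n_0\delta/I_\rho^2$, whereas that balance yields $n_0\gamma/\rho$ and $n_0\delta/I_\rho$. This correction is necessary. For $0<s\le1$, take

$$L=\frac\pi2,\quad\rho=I_\rho=K=EI=s,\quad\gamma=\delta=s^2,\quad(n_0,n_1,n_2)=(40s,8,1),\quad\alpha_i=4.$$

The printed constants would give $\|T(t)\|^2\le\frac32e^{-t/192}$ for every such $s$. However, $\Lambda(g_0,h_0)=O(s)$, and classical solutions satisfy

$$\frac d{dt}\|z\|^2=-2d(v)\ge-2\Lambda(g_0,h_0)\,a(v)\ge-2\Lambda(g_0,h_0)\|\mathcal Jz_0\|^2 .$$

For $z_0=(0,0,\chi,0)$ with $0\ne\chi\in C_c^\infty(0,L)$, the ratio $\|\mathcal Jz_0\|/\|z_0\|$ does not depend on $s$. Hence $\|T(t)\|\to1$ as $s\to0$ for each fixed $t$, which contradicts the printed bound.

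**Example 1.** In [1, Example 1], $L=1$ and all six coefficients range over $[0.39,0.41]$. Then $\Lambda(1,1)<4.8$, so $\Lambda(g_0,h_0)<2.77$. Lemma 2.1 and (6) give $m\le0.8\,a$. We may take $\varepsilon=0.317$ and $\sigma=0.284$ in (8), which yields

$$\|T(t)\|\le1.34\,e^{-0.123\,t}.$$

The values reported in [1] give the exponent $\kappa_2/2=0.0311$, and a prefactor of about $1.97$ for a beam released from rest.

## IV. Conclusions

For a clamped Timoshenko beam with positive, bounded and boundedly invertible coefficients and nonnegative tip gains, exponential stability follows from the comparison (1) and one completed square. The constants are given in closed form and require no smoothness. Every admissible choice of parameters in the corrected theorem of [1] implies (1), and the resulting bound on the semigroup norm is sharper than the one stated there.
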